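\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wass}{\mathcal{W}_1}
\newcommand{\Risk}{\mathcal{R}}

\title{Learning the Distribution of Stubbornness in the Friedkin--Johnsen Model from Binary Observations:\\ A Sharp Degree Threshold on Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what one binary trajectory reveals about the parameters of a Friedkin--Johnsen (FJ) model on a known network of $n$ agents. Each agent independently draws her stubbornness and initial opinion from an unknown distribution, which has a bounded density and leaves some agents nearly indifferent. The goal is to estimate the joint law of stubbornness and standardized initial opinion. For stochastic block models with degree scale $D\ge1$, we prove that uniformly consistent estimation is possible if and only if $D=n^{o(1)}$. For $D\ge(\log n)^{51}$, the minimax Wasserstein error is of order $\log D/\log n$. A polynomial-time estimator attains this order from the first three snapshots, reading at most one bit per agent. In the minimax sense, two snapshots are insufficient on every network, and the whole infinite output sequence does not improve the above order.
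\end{abstract}

\section{Introduction}
The predictions of the Friedkin--Johnsen (FJ) model~\cite{fj} depend on how stubborn people are. Measuring stubbornness normally takes repeated real-valued opinions of the same person, whereas large data sets tend to contain a few yes-or-no statements per person. Such a record says little about any one individual. We ask whether it can nevertheless determine how stubbornness is distributed in the population, and how the answer depends on the network.

\subsection{Related Work}
Our starting point is the work of Xing, Raghavan, Schaub, and Johansson~\cite{source}. They use finite abstractions to check whether some FJ model in a given family reproduces a binary record, under a contraction condition and a condition that few opinions are near the threshold. Their experiments use independently sampled parameters on a stochastic block model. They also observe that many parameter vectors fit the same record, which raises the question of what the record does determine.

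Learning opinion dynamics from real-valued data is surveyed in~\cite{survey}. Network estimation from binary data is treated in~\cite{recursive,pac}, for models in which agents react to the binary states of their neighbors. In the FJ model they react to continuous opinions, which the observer never sees.

In econometrics, distributions of random coefficients have been identified in binary choice models with observed continuous regressors~\cite{gk}, and in social interaction models with observed continuous outcomes~\cite{masten}. Neither is available here. The papers~\cite{hl,wj} show that growing degrees impair the estimation of a common peer-effect coefficient from continuous outcomes.

Technically, the closest work is~\cite{tkv}, which recovers the distribution of the biases of many coins to Wasserstein error of order $1/K$ from $K$ independent tosses of each. We borrow its scheme of estimating moments by symmetric polynomials and matching them by a linear program; see also~\cite{wy,musco}. Lower bounds by distributions with equal moments, and Lindeberg's replacement method, are standard as well. Our task is to extract moments from dependent outputs with unknown response functions, and to show that no other feature of the trajectory gives a better rate.

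\subsection{Contribution}
We consider a known network and independent agents drawn from a distribution satisfying Assumption~\ref{asmp}. The assumption requires no smoothness, contraction, or distance from the threshold. It covers the uniform distribution used in~\cite{source}.

Suppose that $N$ vertices of an undirected graph have tree neighborhoods of radius three, with degrees of order $d$. Then three snapshots determine the joint law of stubbornness and standardized opinion to error $O(\log d/\log N+d^{-1/50})$ (Theorem~\ref{thm:upper}). This law includes the agents who never change their output, because we measure an agent through her neighbors.

Conversely, take any undirected network with all degrees of order $d\ge(\log n)^{50}$. There are two populations whose stubbornness distributions differ by order $\log d/\log n$, and whose infinite output sequences are within $O(1/n)$ in total variation (Theorem~\ref{thm:lower}). Two snapshots fail on every network (Proposition~\ref{prop:two}).

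For stochastic block models with degree scale $D\ge1$, these results give the threshold $D=n^{o(1)}$, and the exact order of the minimax error for $D\ge(\log n)^{51}$ (Theorem~\ref{thm:sbm}).

\subsection{Outline}
Section~\ref{sec:pre} describes the model and the problem. Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:con} discusses their limitations.

\subsubsection*{Notation}
We write $\Wass$ for the Wasserstein-1 distance, $\Phi$ for the standard normal distribution function, and $\one_S$ for the indicator vector of a set $S$. The degree of vertex $i$ is $d_i$, and $j\sim i$ means adjacency. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on the numbers $L,b\ge2$ introduced below. They may change from line to line.

\section{Preliminaries}\label{sec:pre}
\subsection{The Friedkin--Johnsen Model}
Let $W$ be a stochastic matrix, $\Lambda=\mathrm{diag}(\lambda)$ with $\lambda\in[0,1]^n$, and $\gamma\in(0,1)$. The opinions $x(t)\in[0,1]^n$ and outputs $y(t)$ satisfy
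\[
x(t+1)=(I-\Lambda)Wx(t)+\Lambda x(0),\qquad y_i(t)=\one\{x_i(t)\ge\gamma\}.
\]
For a simple undirected graph we take $w_{ij}=1/d_i$ if $j\sim i$, and $w_{ii}=1$ if $i$ is isolated. Put $u_i(t)=x_i(t)-\gamma$, $u_i=u_i(0)$, $a_i=1-\lambda_i$, and $h(t)=Wu(t)$. For $a_i>0$,
\begin{equation}\label{eq:model}
u_i(t+1)=a_ih_i(t)+\lambda_iu_i,\qquad
y_i(t+1)=\one\{h_i(t)\ge\theta_i\},\qquad \theta_i:=-\lambda_iu_i/a_i .
\end{equation}
Multiplying all $u_i$ by one positive number changes no output.

\subsection{Populations}
The \emph{types} $\omega_i=(a_i,u_i)$ are independent, with a common law $\mu$ on $[0,1]\times[-\gamma,1-\gamma]$. The two coordinates may be dependent. For a generic agent, define
\[
m_0=\E u,\qquad m_1=\E[am_0+\lambda u],\qquad p=\PP(u\ge0),\qquad s=\mathrm{Cov}(u,\one\{u\ge0\}).
\]

\begin{asmp}\label{asmp}
The law $\mu$ belongs to the class $\mathcal P_L$ defined by the following conditions.
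\begin{enumerate}
\item It has a density bounded by $L$, and $1/L\le p\le1-1/L$.
\item $\PP(|\theta-m_t|\le r)\ge r/L$ for $t\in\{0,1\}$ and $0<r\le1$.
\end{enumerate}
\end{asmp}

\begin{rmk}
The second condition says that some agents are nearly indifferent when they face the average opinion. It excludes populations in which nobody can change her output. If the density of $\mu$ is bounded above and away from zero, then the density of $\theta$ is bounded away from zero on $[-2,2]$, so $\mu\in\mathcal P_L$ for some $L$.
\end{rmk}

If $J$ is an interval of length $r\le1$, then for fixed $\lambda$ the event $\theta\in J$ confines $u$ to an interval of length at most $r/\lambda$. Hence
\begin{equation}\label{eq:conc}
\PP(\theta\in J)\le L\int_0^1\min\{1,r/\lambda\}\,d\lambda=Lr(1+\log(1/r)).
\end{equation}
Also, $s=(1-p)\E u^++p\,\E u^-\ge\E|u|/L\ge1/(4L^2)$.

\subsection{Problem Statement}
Since the scale of opinions is unobservable, we use the standardized opinion $v=(u-m_0)/s$. On this scale the threshold is a $(1-p)$-quantile of $v$. Let $\nu_\mu$ be the law of $(v,a)$, which is supported on $\mathcal B=[-4L^2,4L^2]\times[0,1]$. Its second marginal gives the distribution of $\lambda=1-a$, without any rescaling.

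\textbf{Problem.} Given $W$ and a horizon $T\in\{1,2,\dots,\infty\}$, determine the minimax error
\[
\Risk_T(W)=\inf_{\hat\nu}\ \sup_{\mu\in\mathcal P_L}\E\,\Wass(\hat\nu,\nu_\mu),
\]
where $\hat\nu$ ranges over estimators based on $(y(t))_{0\le t\le T}$.

We use two classical facts from approximation theory~\cite{dl}, applied in each variable. By Markov's inequality, a polynomial $\varphi$ of degree at most $K$ in each variable with $|\varphi|\le1$ on $\mathcal B$ satisfies $|\partial_v^l\partial_a^m\varphi|\le(2K^2)^{l+m}$ on $\mathcal B$. By Jackson's theorem, every 1-Lipschitz function on $\mathcal B$ is uniformly within $C/K$ of a polynomial of degree at most $K$ in each variable.

\section{Main Results}\label{sec:main}
\subsection{Estimation from Three Snapshots}
The output of a neighbor of agent $o$ behaves like a coin whose bias moves by about $1/d$ times the hidden opinion of $o$. A product of $K$ such coins therefore carries a $K$-th moment, which $d^{O(K)}$ repetitions can detect. We make this precise around the following vertices.

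\begin{defn}
A vertex $o$ is a \emph{$d$-center} if the ball of radius three around $o$ induces a tree, and every vertex of this ball has degree in $[d,bd]$ in the whole graph.
\end{defn}

Up to Theorem~\ref{thm:upper}, Assumption~\ref{asmp} holds and $d$ exceeds a sufficiently large constant. Set $\ell=d^{1/4}$ and $\delta=d^{-1/8}$. Let $i$ be a neighbor of a $d$-center $o$, and let $t\in\{0,1\}$. Define
\[
\Xi=\sum_{j\sim i,\,j\ne o}u_j(t),\qquad Q(\omega,z)=\PP(\Xi+z\ge d_i\theta_i\mid\omega_i=\omega).
\]
Root the ball at $o$. Averaging $y_i(t+1)$ over the types of the strict descendants of $i$ gives $Q(\omega_i,u_o(t))$.

\begin{lem}\label{lem:resp}
There are numbers $\alpha,\beta$ depending only on $(\mu,d_i,t)$, with $c/d\le\beta\le C(\log d)/d$, and entire functions $\tilde Q(\omega,\cdot)$ with the following properties, where $\bar Q(z)=\E\tilde Q(\omega_i,z)$.
\begin{enumerate}
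\item[(a)] $|Q-\tilde Q|\le Ce^{-c\sqrt d}$ for real $z$.
\item[(b)] $|\tilde Q|\le C$ and $|\bar Q(z)-\alpha-\beta z|\le Cd^{-1}\log^2d$ for complex $|z|\le4\ell$.
\item[(c)] $|\partial_z\tilde Q|\le C/\ell$ and $|\bar Q(z)-\bar Q(0)-\beta z|\le Cd^{-5/4}\log^2d$ for $|z|\le2$.
\end{enumerate}
\end{lem}

\begin{proof}
Given $\omega_i$, the summands of $\Xi$ are independent and lie in $[-1,1]$. We claim that each has a density of $L^2$ norm at most $C$, mean $m_t+O(1/d)$, and variance $\sigma_t^2+O(1/d)$, where $\sigma_0^2=\mathrm{Var}(u)$ and $\sigma_1^2=\mathrm{Var}(\lambda(u-m_0))$.

This is clear for $t=0$. For $t=1$, write $h=h_j(0)$, which is independent of $\omega_j$. Then
\[
u_j(1)=h+\lambda_j(u_j-h)=m_0+\lambda_j(u_j-m_0)+a_j(h-m_0).
\]
Given $h$, the density at $h+x$ vanishes for $|x|>1$ and is otherwise at most $L\int_{|x|}^1d\lambda/\lambda$. This gives the $L^2$ bound, and in the same way $\sigma_t\ge c$. The mean and variance follow from the last expression, because $h-m_0$ has conditional mean and second moment $O(1/d)$.

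By the Berry--Esseen theorem, for real $x$,
\[
Q(\omega_i,x)-\Phi\Big(\frac{x+d_i(m_t-\theta_i)}{\sigma_t\sqrt{d_i}}\Big)=O(d^{-1/2}).
\]
By Hoeffding's inequality the difference is $O(d^{-2})$ unless $|x+d_i(m_t-\theta_i)|\le\sqrt d\log d$. By~\eqref{eq:conc}, this event has probability $O(d^{-1/2}\log^2d)$, uniformly in $x$.

Let $\Gamma(x)$ be the expectation of the Gaussian term, and put $\alpha=\Gamma(0)$ and $\beta=\Gamma'(0)$. Summing~\eqref{eq:conc} over consecutive intervals of length $d^{-1/2}$ gives $|\Gamma'|\le Cd^{-1}\log d$ and $|\Gamma''|\le Cd^{-3/2}\log d$. Assumption~\ref{asmp} with $r=d^{-1/2}$ gives $\beta\ge c/d$. Thus
\begin{equation}\label{eq:real}
|\E Q(\omega_i,x)-\alpha-\beta x|\le Cd^{-1}(\log^2d)(1+x^2/\ell^2),\qquad x\in\mathbb R.
\end{equation}

Fix a function $\chi$ whose Fourier transform is smooth, even, equal to one on $[-1,1]$, and supported in $[-2,2]$. Define
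\[
\tilde Q(\omega,z)=\int_{\mathbb R}Q(\omega,x)\,\ell^{-1}\chi((z-x)/\ell)\,dx .
\]
The function $\chi$ is entire and decays rapidly on horizontal strips, and convolution with it preserves affine functions. So (b) follows from $0\le Q\le1$ and~\eqref{eq:real}. Cauchy's estimate then gives (c).

For (a), let $\phi$ be the conditional characteristic function of a summand $\xi$. For some phase $\psi$, we have $1-|\phi(\tau)|=\E[1-\cos(\tau\xi-\psi)]$. The points $x\in[-1,1]$ at which $\tau x-\psi$ is within $r\min\{|\tau|,1\}$ of $2\pi\mathbb Z$ form a set of length $O(r)$. By the $L^2$ bound, this set has probability at most $1/2$ for a small constant $r$. Hence $|\phi(\tau)|\le1-c\min\{\tau^2,1\}$. Apply this to all but two summands, and apply Cauchy--Schwarz and Plancherel to the remaining two. Fourier inversion yields
\[
|Q-\tilde Q|\le C\int_{|\tau|\ge1/\ell}\frac{|\E[e^{\mathrm i\tau\Xi}\mid\omega_i]|}{|\tau|}\,d\tau\le C\ell e^{-c(d-3)/\ell^2}\le Ce^{-c\sqrt d}.\qedhere
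\]
\end{proof}

At time two the coins are dependent even given $\omega_o$, since every neighbor has contributed to $u_o(1)$. The next lemma controls this feedback.

\begin{lem}\label{lem:dec}
Let $(X_r,f_r)$, $1\le r\le q$, be independent pairs, where $X_r\in[-2,2]$ and $f_r$ is a random entire function. Let $\rho\ge4q$. Suppose that $|f_r(x)|\le B$ and $|\E f_r(x)|\le\eta$ whenever $|x|=\rho$. Then $X=\sum_rX_r$ satisfies
\[
\Big|\E\prod_rf_r(X)\Big|\le2(\eta+4qB/\rho)^q .
\]
\end{lem}

\begin{proof}
Use Cauchy's formula and $(1-X/x)^{-1}=\int_0^\infty e^{-\tau}e^{\tau X/x}d\tau$. By independence, $\E\prod_rf_r(X)$ is the average over $|x|=\rho$ of
\[
\int_0^\infty e^{-\tau}\prod_r\E\big[f_r(x)e^{\tau X_r/x}\big]\,d\tau .
\]
Each factor has modulus at most $\eta+B(e^{2\tau/\rho}-1)\le(\eta+2B\tau/\rho)e^{2\tau/\rho}$. The integral is therefore bounded by $\int_0^\infty e^{-\tau/2}(\eta+2B\tau/\rho)^qd\tau$. Minkowski's inequality and $(q!)^{1/q}\le q$ finish the proof.
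\end{proof}

We now construct the statistics. Let $1\le K\le d^{1/50}$, and take $M$ $d$-centers with disjoint balls of radius three. At each center $o$, select $3K$ distinct neighbors $j_r,i_r,k_r$, $1\le r\le K$. Suppose that the list of degrees of $o$, the $i_r$, and the $k_r$ is the same at all $M$ centers. We read the bits
\[
y_o(0),\qquad y_{j_r}(0),\qquad y_{i_r}(1),\qquad y_{k_r}(2).
\]
They depend only on types in the ball, so different centers give independent strings. Let $\langle\cdot\rangle$ denote the expectation averaged over the centers. Noting that $p=\langle y_o(0)\rangle$, define
\begin{align*}
I_0&=y_o(0)-p, & I_r&=y_{j_r}(0)-p,\\
Y_r&=y_{i_r}(1)-\langle y_{i_r}(1)\rangle, & Z_r&=y_{k_r}(2)-\langle y_{k_r}(2)\rangle,\\
g_r&=\langle I_0Y_r\rangle, & V_r&=Y_r/g_r,\\
g_r'&=\langle I_0Z_r(1+d_oV_1I_r)\rangle, & A_r&=d_oI_rZ_r/g_r'.
\end{align*}
Here $V_r$ measures $v_o$. The statistic $A_r$ measures $a_o$, as the strength with which $o$ passes the opinion of $j_r$ on to $k_r$. For a polynomial $\varphi=\sum_{l,m\le K}\varphi_{lm}v^la^m$, put
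\begin{equation}\label{eq:hat}
\hat\varphi=\sum_{l,m\le K}\varphi_{lm}\,\frac{e_l(V_1,\dots,V_K)\,e_m(A_1,\dots,A_K)}{\binom Kl\binom Km\,m!},
\end{equation}
where $e_l$ is the elementary symmetric polynomial. The factor $m!$ accounts for the ways of pairing $m$ senders with $m$ receivers.

\begin{lem}\label{lem:mom}
We have $g_r,g_r'\ge c/d$. If $|\varphi|\le1$ on $\mathcal B$, then $|\langle\hat\varphi\rangle-\int\varphi\,d\nu_\mu|\le CK^{-3}$.
\end{lem}

\begin{proof}
Fix a center, and write $v=v_o$ and $a=a_o$. Note that $\E I_0=0$ and $\E[I_0v]=1$.

\emph{Step 1: single outputs.} The law of $y_{i_r}(1)$ is the same at every center. Lemma~\ref{lem:resp}(a),(c) with $t=0$ gives $\E[Y_r\mid\omega_o]=\beta s(v+O(\delta))$. Hence $g_r=\beta s(1+O(\delta))$, and
\begin{equation}\label{eq:V}
|V_r|\le Cd,\qquad\E[V_r\mid\omega_o]=v+O(\delta).
\end{equation}

Now let $Q_r,\tilde Q_r,\bar Q_r,\alpha_r,\beta_r$ refer to $k_r$ and $t=1$. The numbers $\alpha_r,\beta_r$ are the same at every center. Write $u_o(1)=z'+a(u_{k_r}-m_0)/d_o$. Then $z'\in[-1,1]$ does not depend on the branch of $k_r$, and $\E[z'\mid\omega_o]=m_0+(1-a)sv$. By Lemma~\ref{lem:resp}(a),(c),
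\[
\E[y_{k_r}(2)\mid\omega_o]=\bar Q_r(0)+\beta_r\big(m_0+(1-a)sv\big)+O(d^{-5/4}\log^2d).
\]
Consequently,
\begin{equation}\label{eq:Z}
\langle y_{k_r}(2)\rangle=\alpha_r+O(d^{-1}\log^2d),\qquad
\E[I_0Z_r]=\beta_rs\big(\E[I_0(1-a)v]+O(\delta)\big).
\end{equation}

\emph{Step 2: products.} In this step, let $A_r$ be defined with any constants $g_r'=\beta_rs(1+O(\delta))$. For $S,S'\subseteq\{1,\dots,K\}$, put
\[
P(S,S')=\frac1{|S'|!}\E\Big[\prod_{r\in S}V_r\prod_{r\in S'}A_r\Bigm|\omega_o\Big],\qquad
P^\circ(S,S')=\sum_{U\subseteq S,\,U'\subseteq S'}(-v)^{|S\setminus U|}(-a)^{|S'\setminus U'|}P(U,U').
\]
We claim that
\begin{equation}\label{eq:Pcirc}
|P^\circ(S,S')|\le(Cq\delta)^q\qquad\text{for }q=|S|+|S'|\ge1.
\end{equation}

Condition also on the initial opinions of the unselected neighbors of $o$. Then $u_o(1)=z_0+aX/d_o$, where $z_0\in[-1,1]$ is fixed and $X$ is the sum of $u_j-m_0$ over the $3K$ selected neighbors. Average over the strict descendants of each $k_r$, and replace $Q_r$ by $\tilde Q_r$. The replacement changes $P^\circ$ by at most $d^{CK}e^{-c\sqrt d}\le\delta^{2K}$, which is allowed in~\eqref{eq:Pcirc}. It turns $A_r$ into $(I_r/s)F_r(X)$, where
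\[
F_r(x)=\frac{d_os}{g_r'}\Big(\tilde Q_r(\omega_{k_r},z_0+ax/d_o)-\langle y_{k_r}(2)\rangle\Big).
\]
By Lemma~\ref{lem:resp}(b) and~\eqref{eq:Z}, for complex $|x|\le2d^{5/4}$,
\begin{equation}\label{eq:F}
|F_r(x)|\le Cd^2,\qquad\E F_r(x)=ax(1+O(\delta))+O(d\log^2d).
\end{equation}

Next we remove the factors $I_r$ by a form of Hoeffding's covariance identity. Let $\xi=u_{j_r}-m_0$ and $w(x)=\E[I_r\one\{\xi>x\}]/s$ for $x\in[-1,1]$. This is a covariance of two increasing functions of $\xi$ divided by $s$, so $w\ge0$. Moreover $\int w=1$. For entire $\Psi$, the formula $\Psi(\xi)=\Psi(-1)+\int_{-1}^1\Psi'(x)\one\{\xi>x\}dx$ gives
\[
\E[I_r\Psi(\xi)]/s=\int\Psi'(x)w(x)\,dx.
\]
Apply this for each $r\in U'$ to the product $\prod_{r\in U'}F_r(X)$. Then express the resulting derivative of order $|U'|$, divided by $|U'|!$, by Cauchy's formula. We find that $P(U,U')$, after the above replacement, is the average over $|\zeta|=d^{5/4}$ of
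\[
\E^{U'}\Big[\prod_{r\in U}V_r\prod_{r\in U'}\frac{F_r(X+\zeta)}{\zeta}\Big].
\]
Under $\E^{U'}$, the variables $u_{j_r}-m_0$ with $r\in U'$ have density $w$.

To sum over $U'$, toss an independent fair coin for each $r\in S'$. On heads, draw $u_{j_r}-m_0$ from $w$ and put $f_r(x)=2F_r(x+\zeta)/\zeta$. On tails, draw it from its original law and put $f_r(x)=-2a$. Then $P^\circ(S,S')$ is the average over $\zeta$ of
\[
\E\Big[\prod_{r\in S}(V_r-v)\prod_{r\in S'}f_r(X)\Big].
\]
There are $q$ independent blocks: the branch of $i_r$ for $r\in S$, and the coin together with $(u_{j_r},\omega_{k_r})$ for $r\in S'$. Each contributes at most $2$ in absolute value to $X$. Condition on the other selected neighbors, whose contribution $X_0$ satisfies $|X_0|\le3K$. Take $\rho=d^{9/8}$. By~\eqref{eq:V} and~\eqref{eq:F}, on $|x|=\rho$ the factors $V_r-v$ and $f_r(X_0+x)$ are bounded by $Cd$ and have means $O(\delta)$. Since $d/\rho=\delta$, Lemma~\ref{lem:dec} proves~\eqref{eq:Pcirc}.

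\emph{Step 3: calibration.} Apply Step 2 with $\beta_rs$ in place of $g_r'$. It gives $P(\{1\},\{r\})=va+O(\delta)$, so
\[
\E[d_oI_0Z_rV_1I_r]=\beta_rs\big(\E[I_0av]+O(\delta)\big).
\]
Adding~\eqref{eq:Z} cancels the unknown term $\E[I_0av]$. Hence the actual $g_r'$ equals $\beta_rs(1+O(\delta))$, and~\eqref{eq:Pcirc} holds for the actual $A_r$.

\emph{Step 4: polynomials.} Inclusion--exclusion gives $P(S,S')=\sum_{U\subseteq S,\,U'\subseteq S'}v^{|S\setminus U|}a^{|S'\setminus U'|}P^\circ(U,U')$. Let $P^\circ_{lm}$ be the average of $P^\circ(U,U')$ over $|U|=l$ and $|U'|=m$. Substituting in~\eqref{eq:hat},
\[
\E[\hat\varphi\mid\omega_o]=\sum_{l,m\le K}\frac{\partial_v^l\partial_a^m\varphi(v,a)}{l!\,m!}\,P^\circ_{lm}.
\]
The term $l=m=0$ is $\varphi(v,a)$. By Markov's polynomial inequality and~\eqref{eq:Pcirc}, the remaining terms have total modulus at most $e^{CK^3\delta}-1$. This is at most $CK^{-3}$, because $K^6\delta\le1$.
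\end{proof}

\begin{thm}\label{thm:upper}
Let $d\ge2$, and let $W$ be the influence matrix of a simple undirected graph with $N\ge2$ $d$-centers. Then
\[
\Risk_2(W)\le C\Big(\frac{\log d}{\log N}+d^{-1/50}\Big).
\]
The bound is attained by an estimator that runs in time polynomial in $n$ and reads at most one output of each agent.
\end{thm}

\begin{proof}
Let $K=\lfloor c_0\min\{\log N/\log d,\ d^{1/50}\}\rfloor$ for a small constant $c_0$. If $K=0$, the claim is trivial because $\mathcal B$ is bounded. Otherwise $d\ge c_0^{-50}$ is large, and it suffices to achieve error $C/K$.

The ball of a center meets the balls of at most $(bd)^7$ centers. Choose disjoint balls greedily, select $3K$ neighbors in each, and keep the most frequent list of degrees. For small $c_0$, this leaves $M\ge N(bd)^{-2K-8}\ge\sqrt N$ centers.

Let $\mathsf f$ be the empirical distribution of the $M$ observed strings in $\{0,1\}^{3K+1}$. By independence, $\E\|\mathsf f-\E\mathsf f\|_1\le2^{3K+1}M^{-1/2}$. Let $\tau_{lm}$, $0\le l,m\le K$, be the products of Chebyshev polynomials rescaled to $\mathcal B$. Let $\mathcal E_{lm}(\mathsf f)$ be the value of $\langle\hat\tau_{lm}\rangle$ when every average $\langle\cdot\rangle$, including those defining $p$, $g_r$, and $g_r'$, is taken under $\mathsf f$. If a denominator vanishes, the estimator returns any law on $\mathcal B$.

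By Lemma~\ref{lem:mom}, $\mathcal E_{lm}(\E\mathsf f)=\int\tau_{lm}\,d\nu_\mu+O(K^{-3})$. The denominators at $\E\mathsf f$ are at least $c/d$, and the absolute monomial coefficients of $\tau_{lm}$ sum to at most $C^K$. So $\mathcal E_{lm}$ is $d^{CK}$-Lipschitz within $\ell^1$ distance $d^{-C}$ of $\E\mathsf f$. For small $c_0$, with probability at least $1-d^{CK}N^{-1/4}\ge1-1/d$, we therefore have
\[
\max_{l,m}\Big|\mathcal E_{lm}(\mathsf f)-\int\tau_{lm}\,d\nu_\mu\Big|\le CK^{-3}.
\]

By linear programming, find a law $\hat\nu$ on a grid of mesh $K^{-5}$ in $\mathcal B$ that minimizes $\max_{l,m}|\int\tau_{lm}\,d\hat\nu-\mathcal E_{lm}(\mathsf f)|$. Each $\tau_{lm}$ is $CK^2$-Lipschitz. Comparing with $\nu_\mu$ rounded to the grid gives $|\int\tau_{lm}\,d(\hat\nu-\nu_\mu)|\le CK^{-3}$ on the above event.

By Jackson's theorem, a 1-Lipschitz function vanishing at the origin is within $C/K$ of a linear combination of the $\tau_{lm}$. This combination is bounded by $C$, and by orthogonality so are its $(K+1)^2$ coefficients. Kantorovich duality gives $\Wass(\hat\nu,\nu_\mu)\le C/K$. The exceptional event adds at most $C/d$ to the expected error. Each step, including the evaluation of the elementary symmetric polynomials, takes polynomial time.
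\end{proof}

\subsection{Limits of Longer Observation}
We now show that an arbitrarily long record can hide all moments of stubbornness beyond order $\log n/\log d$. No tree structure is needed.

\begin{asmp}\label{asmp:net}
The stochastic matrix $W$ satisfies $w_{il}\le1/d$ and $\pi_iw_{il}=\pi_lw_{li}$ for all $i,l$, where $\pi_i\in[1,b]$ and $d\ge(\log n)^{50}$.
\end{asmp}

For such $d$, this covers every undirected graph with degrees in $[d,bd]$. In this subsection the constants depend only on $b$, and $n$ is sufficiently large. Put
\[
K=\lceil10\log n/\log d\rceil,\qquad T=\lceil2\log_2n\rceil .
\]

Let $\eta$ be the uniform law on $[0,1/4]$. Let $\eta'$ have density $4+2\,\mathrm{sgn}\sin((K+2)\vartheta)$ at the point $(1+\cos\vartheta)/8$, $0\le\vartheta\le\pi$. The sine series of the square wave has only frequencies at least $K+2$, whereas $\cos^k\vartheta\sin\vartheta$ has only frequencies at most $k+1$. So $\eta'$ is a probability law with the same first $K$ moments as $\eta$. The difference of the two distribution functions has slope $\pm2$ on each of $K+2$ intervals. An interval of length $r$ contributes at least $r^2/2$ to its $L^1$ norm. Hence $\Wass(\eta,\eta')\ge1/(32(K+2))$.

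Let $\eps\le1/10$ be a small constant, fixed in Step 1 below. Define a population $\mu$ with two kinds of agents, with $a$ and $u$ independent within each kind.
\begin{itemize}
\item With probability $1-\eps$ the agent is \emph{ordinary}: $a$ is uniform on $[1/4,1/2]$ and $u$ is uniform on $[-1,1]$.
\item With probability $\eps$ she is \emph{firm}: $a$ has law $\eta$ and $u$ is uniform on $[1/2,1]$.
\end{itemize}
Define $\mu'$ in the same way with $\eta'$. We compute in these units; multiplying $u$ by $\gamma_0=\min\{\gamma,1-\gamma\}$ gives admissible opinions with the same outputs. For an ordinary agent, $\theta$ given $a$ is uniform on $[-\lambda/a,\lambda/a]$, and $1\le\lambda/a\le3$. It follows that both rescaled populations lie in $\mathcal P_L$ for $L\ge L_0:=12/\gamma_0$.

A firm agent always has opinion at least $-1/4+3/8>0$, so her output is always one. In both populations,
\begin{equation}\label{eq:means}
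\bar a:=\E a=3/8-\eps/4,\qquad\E u=3\eps/4,\qquad\E[au]=3\eps/32 .
\end{equation}

\begin{lem}\label{lem:swap}
Suppose that Assumption~\ref{asmp:net} holds and the types are independent, each with law $\mu$ or $\mu'$. Switching the law of one agent $j$ changes the law of $(y(0),\dots,y(T))$ by at most $Cn^{-2}$ in total variation.
\end{lem}

\begin{proof}
We may condition on $j$ being firm. Write $z=a_j$. We give the observer additional information, whose likelihood is explicit and extends analytically in $z$ to a large disc.

\emph{Step 1: conditioning.} Let $J=[\eps/2,3\eps/2]$, and let $S$ be the set of ordinary agents with $\theta_i\in J$. Condition on the kinds of all agents, the set $S$, all $a_i$ with $i\ne j$, and all $u_i$ with $i\notin S$. The law of these data is unaffected by the switch. What remains is $z$ and an independent vector $\theta$, uniform on $J^S$, with $u_i=-(a_i/\lambda_i)\theta_i$ for $i\in S$.

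Let $A$ be $\mathrm{diag}(a)$ with its $j$-th entry set to zero, and let $\tilde u$ be $u$ with its entries in $S$ set to zero. By Hoeffding's inequality, outside an event of probability $8ne^{-c\sqrt d}\le n^{-2}$, every entry of $WA\one$, $W\one_S$, $W\tilde u$, and $WA\tilde u$ is within $d^{-1/4}$ of the corresponding population mean. Fix data for which this holds.

A superscript will indicate the value of $z$. Put $\Delta^z(t)=h^z(t+1)-h^z(t)$ and $\Delta^z(-1)=Wu-u$. With $e_j$ now denoting the $j$-th unit vector,
\begin{equation}\label{eq:Delta}
\Delta^z(t)=W(A+ze_je_j^\top)\Delta^z(t-1),\qquad t\ge0 .
\end{equation}
An agent lies in $S$ with probability at most $\eps/2$, and then $|u_i|\le3\eps/2$. So~\eqref{eq:means} gives $h_i(0)=3\eps/4+O(\eps^2)$ and $\Delta^0_i(0)=3\eps/16+O(\eps^2)$ for every $\theta\in J^S$, with absolute constants once $d^{-1/4}\le\eps^2$. The row sums of $WA$ are within $d^{-1/4}$ of $\bar a$, and $Td^{-1/4}\to0$. Since $\frac34+\frac3{16}\cdot\frac85=1.05$, for small $\eps$ we obtain
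\begin{equation}\label{eq:mono}
\Delta^0_i(t)\ge c\,\bar a^t,\qquad0.7\eps\le h^0_i(t)\le1.1\eps\qquad(0\le t\le T,\ \theta\in J^S).
\end{equation}

The nonnegative matrices $P_t=(WA)^tW$ satisfy $\pi_i(P_t)_{il}=\pi_l(P_t)_{li}$. For $t\le T$, their row sums are at most $2\bar a^t$, their column sums at most $2b\bar a^t$, and their entries at most $2\bar a^t/d$. We have $h^0(t)=H_tu$, where entrywise
\[
0\le H_t=P_t+\sum_{r<t}P_r(I-A)\le H:=\sum_{r\le T}P_r .
\]
Since $W\one_S\le\eps\one$, the $S\times S$ block of $H$ has row sums at most $4\eps$. By reversibility its column sums are at most $4b\eps$. Fix $\eps$ so that also $4b\eps\le1/4$.

\emph{Step 2: the influence of $z$.} Let $z$ be complex with $|z|\le\sqrt d$, and let $u$ be any complex vector. The vector $q=\sum_{r\le T}\bar a^{-r}P_re_j$ satisfies $\|q\|_\infty\le CT/d$ and $\|q\|_1\le CT$. By~\eqref{eq:Delta},
\[
\Delta^z(t)-\Delta^0(t)=z\sum_{r=0}^tP_{t-r}e_j\,\Delta^z_j(r-1).
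\]
With $Y=\max_{-1\le r\le T}\bar a^{-r}|\Delta_j^z(r)|$, the $i$-th entry has modulus at most $C|z|\bar a^tq_iY$. Taking $i=j$ gives $Y\le C\|u\|_\infty+CTd^{-1/2}Y$, so $Y\le C\|u\|_\infty$. Hence, for $t\le T$,
\begin{equation}\label{eq:pert}
|\Delta^z_i(t)-\Delta^0_i(t)|\le C|z|\bar a^tq_i\|u\|_\infty,\qquad
|h^z_i(t)-h^0_i(t)|\le C|z|q_i\|u\|_\infty .
\end{equation}

\emph{Step 3: interpolated switching times.} For $i\in S$, let $k_i^z(\cdot\,;\theta)$ be the piecewise linear function on $[-1,T+1]$ whose values at $-1,0,\dots,T,T+1$ are
\[
\eps/2,\quad h_i^z(0),\ \dots,\ h_i^z(T),\quad3\eps/2 .
\]
For $\sigma\in[-1,T+1]^S$, the map $\theta\mapsto k^z(\sigma;\theta)=(k_i^z(\sigma_i;\theta))_{i\in S}$ is affine. Call its linear part $B_z$. By Step 1, the absolute row and column sums of $B_0$ are at most $1/4$. By~\eqref{eq:pert}, row $i$ of $B_z-B_0$ has absolute sum at most $C|z|q_i$. Thus $\|B_z\|_\infty\le1/2$, and the equation
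\begin{equation}\label{eq:fix}
\theta=k^z(\sigma;\theta)
\end{equation}
has a unique solution $\theta^z$. It is holomorphic in $z$ and satisfies $\|\theta^z\|_\infty\le C$.

Suppose that $z\in[-\sqrt d,\sqrt d]$ is real. By~\eqref{eq:mono} and~\eqref{eq:pert}, for $\theta\in J^S$ each $k_i^z(\cdot\,;\theta)$ is an increasing bijection onto $J$. So each $\theta\in J^S$ determines a unique $\sigma$ through~\eqref{eq:fix}. Conversely, for each $\sigma$ the contraction $k^z(\sigma;\cdot)$ preserves $J^S$, so $\theta^z\in J^S$. Changing variables on each unit cell, we find that $\sigma$ has the probability density
\begin{equation}\label{eq:dens}
p_z(\sigma)=\frac{\eps^{-|S|}\prod_{i\in S}\dot k_i^z}{\det(I-B_z)},
\end{equation}
where $\dot k_i^z$ is the slope of $k_i^z(\cdot\,;\theta^z)$ at $\sigma_i$.

For $z\in[0,1/4]$, the outputs up to time $T$ are a function of $\sigma$ and the fixed data, and this function does not involve $z$. Indeed, firm agents output one. An ordinary agent $i\notin S$ has known $u_i$ and $y_i(t+1)=\one\{\theta_i<\eps/2\}$. An agent $i\in S$ has $y_i(0)=0$ and $y_i(t+1)=\one\{\sigma_i\le t\}$. It thus suffices to compare the laws of $\sigma$.

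\emph{Step 4: analytic continuation.} Fix $\sigma$ with no integer coordinate, and define $p_z$ by~\eqref{eq:dens} for complex $|z|\le\sqrt d$. From
\[
\theta^z-\theta^0=(I-B_0)^{-1}\big(k^z(\sigma;\theta^z)-k^0(\sigma;\theta^z)\big)
\]
and~\eqref{eq:pert}, we get $\|\theta^z-\theta^0\|_1\le C|z|T$ and $\|\theta^z-\theta^0\|_\infty\le C|z|T/d$.

Each slope is one of $\Delta_i(t)$, $h_i(0)-\eps/2$, and $3\eps/2-h_i(T)$. Note that $\Delta^0(t)=P_tA(W-I)u$. Changing first $z$ and then $\theta$, and using~\eqref{eq:mono} and~\eqref{eq:pert}, we obtain
\[
|\dot k_i^z/\dot k_i^0-1|\le C|z|q_i+C\sum_{l\in S}G_{il}|\theta_l^z-\theta_l^0|,\qquad
G:=H+\sum_{t<T}\bar a^{-t}P_tA(W+I).
\]
The row and column sums of $G$ are at most $CT$. These relative changes are therefore each at most $C|z|T^2/d\le1/2$, and they sum to at most $C|z|T^2$.

Along the segment from $B_0$ to $B_z$, all entries of $(I-B)^{-1}$ have modulus at most $2$. Integrating the trace formula for the derivative of $\log\det$ bounds the change in $\log\det(I-B)$ by $2\sum_{i,l}|(B_z-B_0)_{il}|\le C|z|T$.

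Hence $\psi(z)=\log(p_z/p_0)$ is holomorphic, real for real $z$, and bounded by $CT^2|z|$ on $|z|\le\sqrt d$. Apply the Schwarz lemma to $\psi(z)/z-\psi'(0)$. For $|z|\le d^{1/5}$, it gives
\[
|\psi(z)-\psi'(0)z|\le CT^2|z|^2/\sqrt d\le CT^2d^{-1/10}\le1 .
\]
Since $\psi'(0)$ is real, $|p_z(\sigma)|\le e^2p_{\mathrm{Re}\,z}(\sigma)$ on this disc. By Step 3, $p_{\mathrm{Re}\,z}$ is a probability density, even when $\mathrm{Re}\,z\notin[0,1]$. Therefore $\int|p_z|\,d\sigma\le e^2$.

By Cauchy's formula, the $k$-th Taylor coefficient of $z\mapsto p_z$ at zero has $L^1$ norm at most $e^2d^{-k/5}$. The first $K$ moments of $\eta$ and $\eta'$ agree, so
\[
\Big\|\int p_z\,d(\eta-\eta')(z)\Big\|_{L^1}\le2e^2\sum_{k>K}4^{-k}d^{-k/5}\le Cn^{-2}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:lower}
Suppose that Assumption~\ref{asmp:net} holds, $L\ge L_0$, and $n$ is sufficiently large. There are two populations in $\mathcal P_L$ whose stubbornness distributions are at Wasserstein distance at least $c\log d/\log n$, while the laws of their entire output sequences $(y(t))_{t\ge0}$ are within $C/n$ in total variation. In particular,
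\[
\Risk_\infty(W)\ge c\,\frac{\log d}{\log n}.
\]
\end{thm}

\begin{proof}
Take $\mu$ and $\mu'$. Their stubbornness distributions are at distance $\eps\Wass(\eta,\eta')\ge c\log d/\log n$, where we use $d\le n$. Applying Lemma~\ref{lem:swap} to each agent in turn bounds the total variation distance up to time $T$ by $C/n$.

Since all $a_i\le1/2$, we have $|u_i(t)-u_i(T)|\le4\cdot2^{-T}$ for $t\ge T$. The opinion $u_i(T)$ is linear in the initial opinions, and the coefficient of $u_i$ is at least $\lambda_i\ge1/2$. For an ordinary agent, $u_i(T)$ therefore has a conditional density at most one, given all variables other than $u_i$. So, under either population, some output changes after time $T$ with probability at most $8n2^{-T}\le8/n$. This proves the total variation bound.

Finally, by the triangle inequality, the expected errors of any estimator under $\mu$ and $\mu'$ sum to at least $(1-C/n)\Wass(\nu_\mu,\nu_{\mu'})$. This distance is at least the distance between the second marginals.
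\end{proof}

The same populations show that the third snapshot is necessary.

\begin{prop}\label{prop:two}
If $L\ge L_0$, then $\Risk_1(W)\ge c$ for every $n$ and every stochastic matrix $W$, with an absolute constant $c>0$.
\end{prop}

\begin{proof}
Construct $\mu$ and $\mu'$ with $K=1$ and $\eps=1/10$. The stubbornness of a firm agent affects neither her own outputs nor the opinion of anyone else before time two. So $(y(0),y(1))$ has the same law under both populations, whose stubbornness distributions differ.
\end{proof}

\subsection{The Threshold for Stochastic Block Models}
Fix a number of communities, their positive limiting proportions, and a symmetric matrix $(\kappa_{lm})$ with positive entries. Agents in communities $l$ and $m$ are joined independently with probability $\kappa_{lm}D/n\le1$, where $D=D_n\ge1$. The types are independent of the graph. Let $W_n$ be the influence matrix. The constants may now depend on the block model.

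\begin{thm}\label{thm:sbm}
Let $L\ge L_0$, and let $T=T_n\in\{2,3,\dots,\infty\}$ be arbitrary.
\begin{enumerate}
\item $\Risk_T(W_n)\to0$ in probability if and only if $\log D/\log n\to0$.
\item If $D\ge(\log n)^{51}$, then with probability tending to one,
\[
c\,\frac{\log D}{\log n}\le\Risk_\infty(W_n)\le\Risk_T(W_n)\le\Risk_2(W_n)\le C\,\frac{\log D}{\log n}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Put $d=\kappa_{\min}D/2$ and $b=4\kappa_{\max}/\kappa_{\min}$. Suppose first that $D\to\infty$ and $D\le n^{1/10}$. By counting paths, the ball of radius three around a given vertex contains a cycle with probability $O(D^7/n)$. By Chernoff's bound, it contains a vertex of degree outside $[d,bd]$ with probability $O(D^3e^{-cD})$. So with probability tending to one there are at least $n/2$ $d$-centers, and Theorem~\ref{thm:upper} gives
\begin{equation}\label{eq:sbm}
\Risk_2(W_n)\le C(\log D/\log n+D^{-1/50}).
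\end{equation}
For $D>n^{1/10}$, this bound is trivial.

If $D\ge(\log n)^{51}$, the first term in~\eqref{eq:sbm} dominates. Moreover, all degrees lie in $[d,bd]$ with probability tending to one, so Theorem~\ref{thm:lower} applies. This proves the second claim. Applied along a subsequence on which $\log D/\log n$ stays away from zero, it also proves necessity in the first claim.

For sufficiency, pass to a subsequence on which $D$ has a limit in $[1,\infty]$. If the limit is infinite, use~\eqref{eq:sbm}. If it is finite, we use local convergence~\cite[Ch.~3]{hofstad}: the fraction of vertices with a given neighborhood of fixed radius converges in probability to the probability of that neighborhood in the associated multi-type Poisson branching process. For each fixed integer $d\ge2$, this process is $d$-regular through depth three with positive probability. So a positive fraction of the vertices are $d$-centers, and Theorem~\ref{thm:upper} gives $\Risk_2(W_n)\le Cd^{-1/50}+o(1)$ with probability tending to one. Since $d$ is arbitrary, the claim follows.
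\end{proof}

Theorem~\ref{thm:sbm} also answers a population version of the verification problem of~\cite{source}. Given a set $\Pi$ of laws on $\mathcal B$, we wish to decide whether $\nu_\mu\in\Pi$ or $\Wass(\nu_\mu,\Pi)\ge r$. Let $D\ge(\log n)^{51}$. On a typical graph, accepting when $\Wass(\hat\nu,\Pi)<r/2$ errs with probability at most $C\log D/(r\log n)$. For $r\le c\log D/\log n$, Theorem~\ref{thm:lower} gives a singleton $\Pi$ for which the two error probabilities of every test sum to at least $1-C/n$.

\begin{rmk}
The row-normalized expected adjacency matrix satisfies Assumption~\ref{asmp:net} with $d$ of order $n$, whatever the value of $D$. Its minimax error is therefore bounded away from zero. Replacing a graph by its expectation, as in the experiments of~\cite{source}, can approximate trajectories well while removing the information needed to learn the population.
\end{rmk}

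\section{Conclusion}\label{sec:con}
For independent agents satisfying Assumption~\ref{asmp}, binary observations on a known stochastic block model permit uniformly consistent estimation of the distribution of stubbornness exactly when the degree is subpolynomial. Three snapshots suffice. For $D\ge(\log n)^{51}$, further snapshots do not improve the order of the minimax error. The results are asymptotic, the constants have not been optimized, and we make no claim about accuracy at moderate $n$. The exact rate for smaller degrees remains open, as do the cases of an uncertain network and of types correlated with the graph.

\end{document}
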